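# AN ORACLE INEQUALITY WITH CONSTANT ONE FOR THE CHOICE OF BOOTSTRAP SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

Let $\Delta_m$ be the distance between the law of a statistic and its "$m$ out of $n$" bootstrap estimate. Under expansion assumptions, Götze and Račkauskas showed that the criterion of Bickel, Götze and van Zwet has the same order as $\Delta_m$ along nonrandom sequences $m=o(n)$. Under their assumptions we estimate $\Delta_m$ itself, for all $m\le n$ at once, and choose a size $\tilde m$ with $\Delta_{\tilde m}\le\min_m\Delta_m+O_P(n^{-1/3}\log^2n)$. In nondegenerate cases the minimum is of order $n^{-1/4}$, so the ratio of the two errors tends to one. Under an analyticity condition the remainder becomes $n^{-1/2}(\log n/\log\log n)^2$. This is the minimax order under that condition for rules based on the sample and the bootstrap distributions. For statistics that do not involve the unknown distribution and have a finite dimensional local parameter, a Berry–Esseen bound implies the condition.

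*Keywords and phrases:* $m$ out of $n$ bootstrap, oracle inequality, loss estimation, extrapolation, Berry–Esseen bounds.

*AMS subject classifications:* 62G09, 62G20.

## 1. Introduction

This paper asks how closely a data-based resample size can approach the size that is best for the observed sample. We borrow the name *moon bootstrap* for $m$ out of $n$ resampling from Götze and Račkauskas (2001), cited below as GR.

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $\widehat P_n$. Write $L_m(Q)$ for the law of a real statistic $T_m(X_1,\dots,X_m;Q)$ under sampling from $Q$. The target is $L_n=L_n(P)$. Its moon bootstrap estimate $\widehat L_m$ is $L_m(\widehat P_n)$ for sampling with replacement. Without replacement it is the empirical law of $T_m$ over all subsamples of size $m$.

Taking $m\to\infty$ with $m=o(n)$ repairs many failures of the ordinary bootstrap; see Bretagnolle (1983), Politis and Romano (1994) and Bickel, Götze and van Zwet (1997). The accuracy, however, depends strongly on $m$. For a distance induced by a norm, put

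$$\Delta_m=\|\widehat L_m-L_n\|,\qquad \widehat\Delta_m=\|\widehat L_m-\widehat L_{m/2}\|.$$

Bickel, Götze and van Zwet proposed to use the minimizer $m^*$ of $\widehat\Delta_m$. The main result of GR, their Theorem 3.3, supports this proposal. Under assumptions (A)–(D), recalled in Section 4, it gives the joint limit law of the normed pair $(\Delta_m,\widehat\Delta_m)$ along nonrandom sequences with $m\to\infty$, $m/n\to0$ and $m/n^{1/2}\to\gamma\in[0,\infty]$. In the critical range $0<\gamma<\infty$ the ratio $\widehat\Delta_m/\Delta_m$ has a random limit.

Bickel and Sakov (2008) analyzed the minimizer over a geometric grid. They proved its consistency and studied the order of its error under Edgeworth expansions. Dalitz and Lögler (2024) review these and other rules and compare several numerically. The theory compares orders of magnitude, and the following example shows what such a comparison can miss.

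**Example 1.1.** Let $P=N(0,1)$ and $T_n=n^{-1/2}(1+X_1+\dots+X_n)$. Sample with replacement, use the Kolmogorov distance, and let $m^*$ minimize $\widehat\Delta_m$ over even $m\le n$. Put $\nu_n=n^{1/2}\overline X_n$. On the event $\nu_n<0$, which has probability $1/2$,

$$\min_{m\le n}\Delta_m=o_P(n^{-1/4}),\qquad n^{1/4}\Delta_{m^*}=\frac{2^{1/4}-2^{-1/4}}{\sqrt{2\pi}}\,|\nu_n|^{1/2}+o_P(1). \tag{1.1}$$

Thus $m^*$ loses an unbounded factor on half of all samples. The rule $\tilde m$ of this paper has error $o_P(n^{-1/4})$ on the same event.

We construct a criterion $\widetilde\Delta_m$ from the bootstrap distributions alone and let $\tilde m$ minimize it over a set $\mathcal M\subset\{1,\dots,n\}$. Theorem 4.1 shows that, under the assumptions of GR,

$$\max_{m\le n}|\widetilde\Delta_m-\Delta_m|=O_P(n^{-1/3}\log^2n),\qquad \Delta_{\tilde m}\le\min_{m\in\mathcal M}\Delta_m+O_P(n^{-1/3}\log^2n).$$

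Suppose also that the two leading error terms cannot cancel, that $\min\mathcal M\to\infty$, and that either $\max\mathcal M=o(n)$ or the bootstrap fails for sizes proportional to $n$. Then

$$\max_{m\in\mathcal M}\Big|\frac{\widetilde\Delta_m}{\Delta_m}-1\Big|\xrightarrow{P}0,\qquad \frac{\Delta_{\tilde m}}{\min_{m\in\mathcal M}\Delta_m}\xrightarrow{P}1.$$

So the random limit of GR is replaced by one, the convergence is uniform in $m$, and it applies to the selected size.

The idea is that the random part of the bootstrap error is not fresh noise at each $m$. Up to a term of order $m^{-1/2}$, the distributions $\widehat L_m$ lie on one smooth random curve in $t=(m/n)^{1/2}$, and this curve passes through $L_n$ at $t=0$. We extrapolate to that point from large resample sizes. The term of order $m^{-1/2}$ is bounded but never expanded, so lattice data are allowed.

Extrapolation in the resample size goes back to Bickel and Yahav (1988). It was developed, on the basis of Edgeworth expansions, by Bickel, Götze and van Zwet (1997), Bertail (1997) and Bickel and Sakov (2002). Closest to our use is the multiscale bootstrap of Shimodaira (2004, 2008), which fits the dependence of bootstrap probabilities on $m/n$ in order to correct $p$-values. The SIMEX method of Cook and Stefanski (1994) also extrapolates in a noise level. We select the smallest size used in the extrapolation by the method of Lepskii (1990). Polynomials of logarithmic degree and Chebyshev lower bounds are familiar in the extrapolation of analytic functions; see Demanet and Townsend (2019).

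Section 2 defines the rule and gives upper and lower bounds for its excess error under a general condition. Sections 3 and 4 verify this condition for sampling without and with replacement. The proofs are collected in Section 5.

Throughout, $t_m=(m/n)^{1/2}$, $k=\lceil2\log n/\log\log n\rceil$, and $n$ is so large that $k^4\le n$. Constants $c,C$ may change from line to line. All suprema are assumed measurable.

## 2. Estimation of the bootstrap error

In this section laws are regarded as elements of a Banach space $(\mathbb B,\|\cdot\|)$, and the resampling scheme is arbitrary. For $m\le n/k^4$ define

$$W_m=\sum_{j=1}^kw_j\widehat L_{j^4m},\qquad w_j=\frac{2(-1)^{j-1}(k!)^2}{(k-j)!\,(k+j)!}.$$

Let $\mathcal D$ consist of the numbers $1,2,4,\dots$ not exceeding $n/k^4$. Let $M$ be the largest $m\in\mathcal D$ such that

$$\|W_m-W_{m'}\|\le k/\sqrt{m'}\quad\text{for all }m'\in\mathcal D,\ m'\le m. \tag{2.1}$$

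For a nonempty set $\mathcal M=\mathcal M_n\subset\{1,\dots,n\}$ put

$$\widetilde L_n=W_M,\qquad \widetilde\Delta_m=\|\widehat L_m-\widetilde L_n\|,\qquad \tilde m=\operatorname*{argmin}_{m\in\mathcal M}\widetilde\Delta_m,$$

with ties broken arbitrarily. The default is $\mathcal M=\{1,\dots,n\}$.

In the next two assumptions the $a_{nl}$ are random elements of $\mathbb B$ that do not depend on $m$. Further, $K_n=O_P(1)$, and the random variables $\xi_{nm}\ge0$ satisfy $E\xi_{nm}^2\le1$. We allow $K_n=\infty$ on events of vanishing probability.

**Assumption $(H_s)$, $s=2,3,\dots$** For all $m\le n$,

$$\Big\|\widehat L_m-L_n-\sum_{l=1}^{s-1}a_{nl}t_m^l\Big\|\le K_n\xi_{nm}\,(m^{-1/2}+t_m^s).$$

**Assumption $(H_\infty)$.** For all $m\le n$ and $l\ge1$,

$$\Big\|\widehat L_m-L_n-\sum_{l\ge1}a_{nl}t_m^l\Big\|\le K_n\xi_{nm}\,m^{-1/2},\qquad\|a_{nl}\|\le\frac{K_n^l}{\sqrt{l!}}.$$

Write $\varepsilon_n(s)=k^2n^{-s/(2s+2)}$ and $\varepsilon_n(\infty)=k^2n^{-1/2}$. The rule itself does not depend on $s$.

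**THEOREM 2.1.** *Suppose that $(H_s)$ holds for some $2\le s\le\infty$. The statistics may form an array depending on $n$. Then $\|\widetilde L_n-L_n\|=O_P(\varepsilon_n(s))$ and*

$$\max_{m\le n}|\widetilde\Delta_m-\Delta_m|=O_P(\varepsilon_n(s)),\qquad\Delta_{\tilde m}\le\min_{m\in\mathcal M}\Delta_m+O_P(\varepsilon_n(s)). \tag{2.2}$$

Division by the minimal error gives the following.

**COROLLARY 2.2.** *Suppose in addition that $n^{1/4}\min_{\mathcal M}\Delta_m$ is bounded away from zero in probability. Then each of*

$$\max_{m\in\mathcal M}\Big|\frac{\widetilde\Delta_m}{\Delta_m}-1\Big|,\qquad\frac{\Delta_{\tilde m}}{\min_{\mathcal M}\Delta_m}-1,\qquad\frac{\|\widetilde L_n-L_n\|}{\min_{\mathcal M}\Delta_m} \tag{2.3}$$

*is $O_P(n^{1/4}\varepsilon_n(s))$, and so tends to zero.*

The remainder in (2.2) has the optimal order under $(H_\infty)$. For finite $s$ it is optimal up to the factor $k^2$.

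**THEOREM 2.3.** *Let $P=N(0,1)$, sample with replacement, and use the Kolmogorov distance. Put $r_n=n^{-s/(2s+2)}$ if $2\le s<\infty$ and $r_n=\varepsilon_n(\infty)$ if $s=\infty$. There are $c>0$ and two arrays of statistics satisfying $(H_s)$ with the following property. For all large $n$ and every rule $\check m\in\{1,\dots,n\}$ that is a function of $X_1,\dots,X_n,\widehat L_1,\dots,\widehat L_n$, at least one of the arrays has*

$$P\Big(\Delta_{\check m}\ge\min_{m\le n}\Delta_m+cr_n\Big)\ge\frac1{20}.$$

These arrays depend on $Q$. The theorem therefore concerns the full classes $(H_s)$, and not the particular examples below.

*Remark 2.1.* When the ordinary bootstrap works, one may wish to recover it exactly. To do so, take $m=n$ whenever $\widetilde\Delta_n\le k^3n^{-1/2}$, and take $\tilde m$ otherwise. This adds at most $k^3n^{-1/2}$ to the oracle inequality in (2.2). If $(H_\infty)$ holds and $\Delta_n=O_P(n^{-1/2})$, the first part of (2.2) shows that $n$ is selected with probability tending to one.

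*Remark 2.2.* The results are asymptotic, and the logarithmic factors are large at practical sample sizes. We do not claim ratio one when the minimal error is already of order $n^{-1/2}$, as in Example 1.1 of GR. Nor do we treat their extreme value example.

## 3. Moon bootstrap without replacements

Let $T_m$ be symmetric in the observations and not depend on $Q$. Fix a measurable function $h(x;a)$ with $|h|\le1$ and a probability measure $\mu$ on $R$. As in GR, a law $F$ is identified with the element $a\mapsto\int h(x;a)F(dx)$ of $\mathbb B=L_2(\mu)$.

The Hoeffding kernels of $h_m=h(T_m;\cdot)$ are

$$g_{m,l}(x_1,\dots,x_l)=\int h_m\,d(\delta_{x_1}-P)\cdots d(\delta_{x_l}-P)\,dP^{m-l},$$

with $g_{m,l}=0$ for $l>m$. Let $\|\cdot\|_2$ denote the norm of $L_2(P^l;\mathbb B)$.

**Assumption $(I_s)$.** For each $0\le l<s$ there is $\kappa_l\in L_2(P^l;\mathbb B)$ such that

$$\|m^{l/2}g_{m,l}-\kappa_l\|_2\le Cm^{-(s-l)/(2s)},\qquad m\ge1.$$

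For $l=0$ this is a Berry–Esseen bound for $L_m(P)$.

**THEOREM 3.1.** *For these statistics and $2\le s<\infty$, assumption $(I_s)$ implies $(H_s)$, and hence (2.2).*

**Example 3.1.** Let $X_1\in R^d$ have mean zero, nonsingular covariance and a finite fourth moment. Let $T_m=\phi(m^{1/2}\overline X_m)$, where $\phi$ is Borel and all sets $\{\phi\le a\}$ are convex, and take $h(x;a)=I\{x\le a\}$. Then $(I_s)$ holds for every $s$. So the remainder in (2.2) is $O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$, without Cramér's condition.

*Remark 3.1.* Assumption (I) of GR expands the bias, which $(I_2)$ does not, but it prescribes no rate for the first kernel. Under their (I) and (J), formula (4.3) of GR gives

$$\widehat L_m-L_n=t_mA_n+m^{-1/2}b+o_P(n^{-1/4})$$

along nonrandom $m\asymp n^{1/2}$, with $A_n$ and $b$ free of $m$. Both terms cancel in $5\widehat L_{4m}-2\widehat L_m-2\widehat L_{16m}$. Using this combination with $m=\lceil n^{1/2}\rceil$ in place of $\widetilde L_n$ gives (2.2) with remainder $o_P(n^{-1/4})$.

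## 4. Moon bootstrap with replacements

Now $\widehat L_m=L_m(\widehat P_n)$ and $\mathbb B=\ell_\infty(\mathcal H)$, where $\mathcal H$ is a class of Borel functions bounded by one. This covers the Kolmogorov and bounded Lipschitz distances. Fix $\mathcal F\subset L_2(P)$ and regard $\nu_n=n^{1/2}(\widehat P_n-P)$ as an element of $\ell_\infty(\mathcal F)$.

**THEOREM 4.1.** *Suppose that $\|\nu_n\|_{\mathcal F}=O_P(1)$ and that assumptions (A)–(D) below hold.*

*(i) Then $(H_2)$ holds. Hence (2.2) holds with remainder $O_P(k^2n^{-1/3})$.*

*(ii) Suppose also that (N) holds, that $\min\mathcal M\to\infty$, and that either $\max\mathcal M=o(n)$ or (F) holds. Then the three quantities in (2.3) are $O_P(k^2n^{-1/12})$.*

The first four assumptions are those of GR, written in norm form. They refer to a set $\mathcal U$ of laws that contains $P$ and, with probability tending to one, $\widehat P_n$. In GR this is a neighborhood of $P$, and the second property is implicit in their proof. For $Q\in\mathcal U$ and $\|z\|_{\mathcal F}\le c_0$, where $c_0>0$ is fixed, there are laws $L(Q,z)$ and elements $\ell(Q,z)\in\mathbb B$ satisfying the following.

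**Assumption (A).** For a sequence $\omega_m\to0$, whenever $z=m^{1/2}(Q-P)$,

$$\|L_m(Q)-L(Q,z)-m^{-1/2}\ell(Q,z)\|\le\omega_mm^{-1/2}.$$

**Assumption (B).** $\|L(Q,z)-L(Q,0)-L'(Q)z\|\le C\|z\|_{\mathcal F}^2$, where $L'(Q)$ is linear.

**Assumption (C).** $\|\ell(Q,z)-\ell(Q,0)\|\le C\|z\|_{\mathcal F}$.

**Assumption (D).** $\|L(\widehat P_n,0)-L(P,0)\|+\|\ell(\widehat P_n,0)-\ell(P,0)\|=O_P(n^{-1/2})$.

Put $b=\ell(P,0)$ and $A_n=L'(\widehat P_n)\nu_n$, with $A_n=0$ if $\widehat P_n\notin\mathcal U$. The two further assumptions serve only to bound the minimal error from below.

**Assumption (N).** The variable $\rho_n=\min_{0\le\theta\le1}\|\theta A_n+(1-\theta)b\|$ is bounded away from zero in probability.

**Assumption (F).** For each $0<\eta<1$, the variable $\min_{\eta n\le m\le n}\Delta_m$ is bounded away from zero in probability.

*Remark 4.1.* Assumption (N) holds if $b\ne0$ and $A_n$ converges in law to a tight Gaussian element that is not concentrated on the line $Rb$. Indeed, such an element lies off the line almost surely.

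Neither (N) nor (F) is needed along the sequences of Theorem 3.3 of GR. Their norming constants are $O(n^{1/4})$, so part (i) gives $\widetilde\Delta_m/\Delta_m\to1$ in probability whenever their limit for the normed $\Delta_m$ is almost surely positive.

We next show that, for an important class of statistics, smoothness in $z$ need not be assumed. Following Beran (1997) and GR, call $T_m$ *locally $\mathcal F$-weakly convergent* at $P$ if $L_m(Q_m)\to L(P,z)$ weakly whenever $m^{1/2}(Q_m-P)\to z$ in $\ell_\infty(\mathcal F)$. We require this for all sequences of laws $Q_m$ with bounded $P$-densities.

**THEOREM 4.2.** *Let $\mathcal F$ be finite. Suppose that $T_m$ does not depend on $Q$, is locally $\mathcal F$-weakly convergent at $P$, and satisfies the Berry–Esseen bound*

$$n^{1/2}\|L_n-L(P,0)\|+\max_{m\le n}m^{1/2}\|\widehat L_m-L(P,t_m\nu_n)\|=O_P(1). \tag{4.1}$$

*Then $(H_\infty)$ holds. Hence (2.2) holds with remainder $O_P(k^2n^{-1/2})$.*

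In the following examples the distance is Kolmogorov's, and $(H_s)$ is checked directly.

**Example 4.1.** Let $X_1\in R^d$ have nonsingular covariance and a finite fourth moment. Let

$$T_m=\phi\big(m^{1/2}(\overline X_m-v(Q))\big),$$

where $\phi$ is as in Example 3.1, $v(P)=EX_1$ and $v(\widehat P_n)=EX_1+O_P(n^{-1/2})$. Then $(H_\infty)$ holds.

Constant $v$ gives test statistics under the null hypothesis. Also included are two standard cases of bootstrap failure: the centered maximum of several equal means, and the centered largest eigenvalue of a mean matrix proportional to the identity. There $v(Q)$ is the parameter times the vector of ones, or times the identity matrix.

**Example 4.2.** Let $P(X_1=\pm1)=1/2$ and $T_m=m^{1/2}\overline X_m$. Assumption (A) fails, since $L_m(P)$ has an atom of order $m^{-1/2}$ at zero only for even $m$. Nevertheless the quantities (2.3) are $O_P(k^2n^{-1/4})$ for the full range $\mathcal M=\{1,\dots,n\}$.

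**Example 4.3.** Let $X_1$ take values in a separable Hilbert space, with $EX_1=0$ and $E|X_1|^4<\infty$, and let $T_m=|m^{1/2}\overline X_m+a|^2$. If the covariance operator has rank at least $\max(6,2s+1)$, then $(H_s)$ holds. With the 13 positive eigenvalues assumed in Example 3.6 of GR, the remainder in (2.2) is $O_P(k^2n^{-3/7})$. With infinite rank it is $O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$.

## 5. Proofs

We use two known Berry–Esseen bounds. Let $Y_i$ be i.i.d. and centered, with covariance $V$. Put $S_m=m^{-1/2}\sum_{i\le m}Y_i$ and let $G\sim N(0,V)$. In $R^d$ with $V$ nonsingular, Bentkus (2003) gives

$$\sup_{B\text{ convex}}|P(S_m\in B)-P(G\in B)|\le C_d\,E|V^{-1/2}Y_1|^3\,m^{-1/2}. \tag{5.1}$$

In a Hilbert space, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $V$. Zalesskii, Sazonov and Ulyanov (1991) give, for every $y$,

$$\sup_r|P(|S_m+y|\le r)-P(|G+y|\le r)|\le\frac{C\,E|Y_1|^3\big((\operatorname{tr}V)^{3/2}+|y|^3\big)}{(\lambda_1\cdots\lambda_6)^{1/2}\,m^{1/2}}. \tag{5.2}$$

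We also need the following form of Esseen's argument.

**LEMMA 5.1.** *Let $P=N(0,1)$, and let $G_{nm}$ be the bootstrap distribution function of $m^{1/2}(\overline X_m^*-\overline X_n)/\hat\sigma$, where $\hat\sigma^2$ is the variance of $\widehat P_n$. Then*

$$\delta_n:=\max_{m\le n}m^{1/2}\sup_x|G_{nm}(x)-\Phi(x)|\to0\quad\text{almost surely.}$$

*Proof.* Almost surely the standardized empirical laws converge weakly to $N(0,1)$, their third moments $\beta_n$ tend to zero, and their fourth moments are bounded. Fix such a sample path. By passing to subsequences, it suffices to treat constant $m$ and $m=m(n)\to\infty$. The first case follows from weak convergence and the continuity of $\Phi$.

In the second case let $f_n$ be the characteristic function of the standardized empirical law. Taylor expansion of $\log f_n$ gives $\eta>0$ such that, for $|\tau|\le\eta\sqrt m$,

$$|f_n(\tau/\sqrt m)^m-e^{-\tau^2/2}|\le C\big(|\beta_n||\tau|^3m^{-1/2}+\tau^4m^{-1}\big)e^{-\tau^2/4}.$$

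For fixed $R$, the left side is exponentially small in $m$ on $\eta\sqrt m\le|\tau|\le R\sqrt m$, since $f_n(\tau)\to e^{-\tau^2/2}$ locally uniformly. The smoothing inequality (Feller (1971), Section XVI.3) bounds $\sup|G_{nm}-\Phi|$ by

$$\int_{|\tau|\le R\sqrt m}|f_n(\tau/\sqrt m)^m-e^{-\tau^2/2}|\,\frac{d\tau}{|\tau|}+\frac C{R\sqrt m}=\frac{o(1)+C/R}{\sqrt m}.$$

Let $R\to\infty$. ∎

*Proof of Example 1.1.* Put $y_m=t_m\nu_n+m^{-1/2}$. The distribution function of $\widehat L_m$ is $G_{nm}((\cdot-y_m)/\hat\sigma)$, and that of $L_n$ is $\Phi(\cdot-n^{-1/2})$. We have $\hat\sigma=1+O_P(n^{-1/2})$ and $t_m+m^{-1/2}\ge2n^{-1/4}$. Hence Lemma 5.1 gives, uniformly in $m\le n$,

$$\|\widehat L_m-\Phi(\cdot-y_m)\|=o_P(t_m+m^{-1/2}). \tag{5.3}$$

Two translates of $\Phi$ whose shifts differ by $y\ge0$ are at distance $2\Phi(y/2)-1$. This is increasing in $y$ and is asymptotic to $y/\sqrt{2\pi}$ as $y\to0$.

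It suffices to work on the event $1/R\le-\nu_n\le R$, with $R$ arbitrary and fixed. There

$$y_{m/2}-y_m=(1-2^{-1/2})\big(t_m|\nu_n|+\sqrt2\,m^{-1/2}\big),$$

which is bounded and of the order $t_m+m^{-1/2}$. So, uniformly in $m$,

$$\widehat\Delta_m=(1+o_P(1))\big[2\Phi((y_{m/2}-y_m)/2)-1\big].$$

It follows that $m^*=(1+o_P(1))\sqrt{2n}/|\nu_n|$, and therefore

$$n^{1/4}|y_{m^*}|=(2^{1/4}-2^{-1/4})|\nu_n|^{1/2}+o_P(1).$$

On the other hand, $y_m=o(n^{-1/4})$ at $m=\lceil\sqrt n/|\nu_n|\rceil$. With (5.3) this proves (1.1).

Finally, (5.3) and Taylor's formula give $(H_2)$. Since $\varepsilon_n(2)=o(n^{-1/4})$, the assertion about $\tilde m$ follows from Theorem 2.1. ∎

*Proof of Theorem 2.1.* One has $w_j=\prod_{i\le k,\,i\ne j}i^2/(i^2-j^2)$. These are the Lagrange weights at zero for the nodes $1,4,\dots,k^2$, so

$$\sum_jw_j=1,\qquad\sum_jw_jj^{2l}=0\quad(1\le l<k). \tag{5.4}$$

Moreover,

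$$|w_j|=2\prod_{i=1}^j\Big(1-\frac j{k+i}\Big)\le2e^{-j^2/(2k)}.$$

Since $j^{2s}e^{-j^2/(2k)}\le s!\,(2k)^s$, we get

$$\sum_j|w_j|j^{-2}\le4,\qquad\sum_j|w_j|j^{2s}\le C_sk^{s+1}. \tag{5.5}$$

Fix $K$ and work on the event $K_n\le K$. Note that $t_{j^4m}=j^2t_m$.

Let $s<\infty$, and let $m_0$ be the largest power of two not exceeding $n^{s/(s+1)}k^{-2}$. For large $n$ we have $m_0\in\mathcal D$ and $k\ge s$. By $(H_s)$ and (5.4),

$$m^{1/2}\|W_m-L_n\|\le\zeta_m:=K\sum_j|w_j|\,\xi_{n,j^4m}\big(j^{-2}+j^{2s}m^{1/2}t_m^s\big).$$

For $m\le m_0$ we have $m^{1/2}t_m^s\le k^{-s-1}$. So (5.5) and Minkowski's inequality give $E\zeta_m^2\le C$, with $C$ depending only on $K$ and $s$.

Let $s=\infty$, and put $m_0=\max\mathcal D$. The terms with $1\le l<k$ cancel by (5.4). As $j^2t_m\le1$, the rest of the series contributes to $W_m$ at most

$$2k\sum_{l\ge k}\frac{K^l}{\sqrt{l!}}=n^{-1+o(1)}$$

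in norm, because $\log k!\sim2\log n$ and $k=o(\log n)$. Hence, for large $n$ and $m\le m_0$,

$$m^{1/2}\|W_m-L_n\|\le\zeta_m:=1+K\sum_j|w_j|j^{-2}\xi_{n,j^4m},$$

and again $E\zeta_m^2\le C$.

In both cases, Chebyshev's inequality shows that $\zeta_m\le k/2$ for all $m\in\mathcal D$ with $m\le m_0$, outside an event of probability $O(k^{-2}\log n)=o(1)$. Then $m_0$ satisfies (2.1), and so $M\ge m_0$. For finite $s$, applying (2.1) to $M$ and $m_0$ gives

$$\|W_M-L_n\|\le\tfrac32k\,m_0^{-1/2}\le C\varepsilon_n(s).$$

For $s=\infty$ we have $M=m_0\ge n/(2k^4)$, so $\|W_M-L_n\|\le\sqrt2\,\zeta_{m_0}\varepsilon_n(\infty)$.

Since $K$ is arbitrary, $e_n:=\|\widetilde L_n-L_n\|=O_P(\varepsilon_n(s))$. The triangle inequality gives $|\widetilde\Delta_m-\Delta_m|\le e_n$ for all $m\le n$. Hence $\Delta_{\tilde m}\le\min_{\mathcal M}\Delta_m+2e_n$. ∎

*Proof of Theorem 2.3.* We first construct, for large $n$, a real function $u$ with

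$$u(0)\asymp r_n,\qquad\sup_R|u|\le\tfrac14,\qquad|zu(z)|\le n^{-1/2}\quad(0\le z\le2). \tag{5.6}$$

For finite $s$ take $u(z)=\alpha^se^{-z^2/\alpha^2}$ with $\alpha=n^{-1/(2s+2)}$. Then (5.6) holds and $\sup|u^{(s)}|\le C_s$.

For $s=\infty$ let $r=\lfloor k/4\rfloor$, let $\mathsf C_r$ be the Chebyshev polynomial of degree $r$, and put

$$q(z)=\frac{1-\mathsf C_r(1-z)}{r^2z},\qquad u(z)=\frac{r^2}{2\sqrt n}\,q(z)e^{-z^2}.$$

Then $q$ is a polynomial with $q(0)=1$ and $|zq(z)|\le2r^{-2}$ on $[0,2]$. For complex $w$ we have $|\mathsf C_r(w)|\le(1+2|w|)^r$. Using this for $|z|\ge1$ and the maximum principle for $|z|\le1$, we obtain

$$|q(z)|\le5^r(1+|z|)^r\le e\,5^r\sqrt{r!}\;e^{|z|^2}.$$

The second step uses $y^r\le\sqrt{r!}\,e^{y^2/2}$. As $r^25^r\sqrt{r!}=n^{1/4+o(1)}$, we get (5.6) for large $n$, and also $|u(z)|\le e^{2|z|^2}$ for complex $z$. Cauchy's estimate on the circle of radius $\sqrt l/2$ then bounds the $l$th Taylor coefficient of $u$ by $(4e)^{l/2}/\sqrt{l!}$.

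Set $u_m(z)=u(z)I\{|u(z)|>m^{-1/2}\}$. Let $\mu_Q$ and $\sigma_Q^2$ be the mean and variance of $Q$. For $i=0,1$ define

$$T_m^{(i)}=I\Big\{\Phi\Big(\frac{\sqrt m(\overline X_m-\mu_Q)}{\sigma_Q}\Big)\le\frac12+\frac1{4\sqrt m}+i\,u_m(\sqrt m\,\mu_Q)\Big\}.$$

All laws involved are Bernoulli, and we identify them with their success probabilities. Put $\nu_n=\sqrt n\,\overline X_n$. Since $n^{1/2}u(0)\to\infty$, we have for large $n$

$$L_n^{(i)}=\frac12+\frac1{4\sqrt n}+i\,u(0),\qquad\Big|\widehat L_m^{(i)}-\frac12-\frac1{4\sqrt m}-i\,u_m(t_m\nu_n)\Big|\le\frac{\delta_n}{\sqrt m},$$

with $\delta_n$ as in Lemma 5.1. Since $|u_m-u|\le m^{-1/2}$, Taylor expansion of $t\mapsto u(t\nu_n)$ proves $(H_s)$ for both arrays.

Consider the event $1\le\nu_n\le2$, whose probability exceeds $0.13$. On it (5.6) gives $|u(t_m\nu_n)|\le m^{-1/2}$, so $u_m(t_m\nu_n)=0$ for all $m\le n$. The two arrays then have the same bootstrap distributions and lead to the same $\check m$. Therefore

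$$\Delta^{(0)}_{\check m}+\Delta^{(1)}_{\check m}\ge|L_n^{(1)}-L_n^{(0)}|=u(0).$$

On the same event both minimal errors are $o_P(u(0))$. To see this, take $m=n$ for $i=0$ and $m=\lceil(4u(0))^{-2}\rceil\le n$ for $i=1$. Hence, for at least one $i$, the excess error is at least $u(0)/3$ with probability at least $0.065-o(1)$. ∎

*Proof of Theorem 3.1.* Let $U_ng$ denote the U-statistic with kernel $g$. The orthogonal decomposition of Hoeffding (1948) gives

$$\widehat L_m=\sum_{l=0}^m\binom mlU_ng_{m,l},\qquad\sum_l\binom ml\|g_{m,l}\|_2^2=E\|h_m\|^2\le1.$$

For a symmetric, completely degenerate kernel $g$ of order $l$ one has $E\|U_ng\|^2=\binom nl^{-1}\|g\|_2^2$. Since $\binom ml/\binom nl\le t_m^{2l}$, the sum of the terms with $l\ge s$ has mean square at most $t_m^{2s}$. By $(I_s)$, the term $l=0$ differs from $L_n$ by at most $Cm^{-1/2}$.

For $1\le l<s$, the kernel $\kappa_l$ is symmetric and completely degenerate, being a limit of such kernels. Put $a_{nl}=n^{l/2}U_n\kappa_l/l!$. Using $l!\binom mlm^{-l}=1+O(1/m)$, assumption $(I_s)$ and Young's inequality, we get

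$$\Big(E\Big\|\binom mlU_ng_{m,l}-a_{nl}t_m^l\Big\|^2\Big)^{1/2}\le Ct_m^l\,m^{-(s-l)/(2s)}\le C(t_m^s+m^{-1/2}).$$

Thus the left side of $(H_s)$ has root mean square at most $C(t_m^s+m^{-1/2})$. This is $(H_s)$ with constant $K_n$. ∎

*Proof of Example 3.1.* Fix $l$. We may assume that $r=\lfloor m/2\rfloor>l$. Let $G$ be centered Gaussian with the covariance of $X_1$, and put

$$\psi(z)=P\big(\phi(z+\sqrt{1-r/m}\,G)\le a\big),\qquad Z=m^{-1/2}\sum_{i\le r}X_i.$$

The derivatives of $\psi$ of each fixed order are bounded uniformly in $m$ and $a$. All bounds below are uniform in $a$.

Applying (5.1) to the last $m-r$ observations gives

$$|P(T_m\le a\mid X_1,\dots,X_r)-\psi(Z)|\le Cm^{-1/2}.$$

The $l$th Hoeffding kernel of this conditional probability is $g_{m,l}$. Let $g'$ be that of $\psi(Z)$. By orthogonality $\binom rl\|g_{m,l}-g'\|_2^2\le C/m$, so $m^{l/2}\|g_{m,l}-g'\|_2\le Cm^{-1/2}$.

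Writing the $l$ differences that define $g'$ as integrals gives

$$m^{l/2}g'(x)=E\int_{[0,1]^l}D^l\psi\Big(Z+m^{-1/2}\sum_{i\le l}\theta_i(x_i-X_i)\Big)[x_1-X_1,\dots,x_l-X_l]\,d\theta.$$

Replace the argument of $D^l\psi$ by $Z'=m^{-1/2}\sum_{l<i\le r}X_i$. The error is at most $Cm^{-1/2}\prod_i(1+|x_i|)^2$, which is $O(m^{-1/2})$ in $L_2(P^l)$. By independence and $EX_i=0$, what remains is $ED^l\psi(Z')[x_1,\dots,x_l]$.

Lindeberg's replacement of the summands of $Z'$ by Gaussian ones changes $ED^l\psi(Z')$ by $O(m^{-1/2})$. Adding $l$ further Gaussian summands changes it by $O(1/m)$. The result is $D^l\Psi(0)$, where $\Psi(z)=P(\phi(z+G)\le a)$. So with $\kappa_l(x)=D^l\Psi(0)[x_1,\dots,x_l]$ we have $\|m^{l/2}g_{m,l}-\kappa_l\|_2\le Cm^{-1/2}$. ∎

*Proof of Theorem 4.1.* Work on the event $\widehat P_n\in\mathcal U$. Laws have norm at most one, so (B) at $\|z\|_{\mathcal F}=c_0$ and linearity give $\|A_n\|\le C\|\nu_n\|_{\mathcal F}$. We claim that, for some $K_n=O_P(1)$ and all $m\le n$,

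$$\|\widehat L_m-L_n-t_mA_n-m^{-1/2}b\|\le\omega_mm^{-1/2}+K_n(t_m^2+n^{-1/2}). \tag{5.7}$$

Suppose first that $t_m\|\nu_n\|_{\mathcal F}\le c_0$. Apply (A) with $Q=\widehat P_n$ and $z=t_m\nu_n$. By (B) and (D),

$$\|L(\widehat P_n,z)-L(P,0)-t_mA_n\|\le Ct_m^2\|\nu_n\|_{\mathcal F}^2+O_P(n^{-1/2}).$$

By (C) and (D),

$$m^{-1/2}\|\ell(\widehat P_n,z)-b\|\le Cn^{-1/2}\|\nu_n\|_{\mathcal F}+O_P(n^{-1/2}).$$

The $O_P$ terms do not depend on $m$. Also, (A) with $Q=P$ gives $\|L_n-L(P,0)\|=O(n^{-1/2})$. These bounds prove (5.7) in this case.

If $t_m\|\nu_n\|_{\mathcal F}>c_0$, the left side of (5.7) is at most

$$2+\|A_n\|+\|b\|\le(2+\|A_n\|+\|b\|)\,c_0^{-2}\|\nu_n\|_{\mathcal F}^2\,t_m^2.$$

So (5.7) holds in both cases. It implies $(H_2)$ with $a_{n1}=A_n$, which proves (i).

For (ii), note that $t_m^2+n^{-1/2}=t_m(t_m+m^{-1/2})$. Hence (5.7) yields

$$\Delta_m\ge(\rho_n-\omega_m-K_nt_m)(t_m+m^{-1/2}).$$

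Given $\epsilon>0$, choose $\rho>0$ and $0<\eta<1$ such that, for large $n$, the inequalities $\rho_n\ge3\rho$ and $K_n\sqrt\eta\le\rho$ hold with probability at least $1-\epsilon$. Eventually $\omega_m\le\rho$ on $\mathcal M$. Then $\Delta_m\ge2\rho n^{-1/4}$ for all $m\in\mathcal M$ with $m\le\eta n$. Larger sizes are either absent from $\mathcal M$ or covered by (F). Now apply Corollary 2.2. ∎

*Proof of Theorem 4.2.* We use the change of measure that underlies Le Cam's third lemma. Write $\mathcal F$ as a vector $f=(f_1,\dots,f_d)$. Let $\mathcal Z\subset R^d$ be the range of the linear map $g\mapsto P(gf)$ on bounded measurable $g$ with $Pg=0$.

If $w\perp\mathcal Z$, then $\langle w,f\rangle$ is uncorrelated with every bounded function, and so is almost surely constant. Hence $\nu_n\in\mathcal Z$ almost surely. Choose a linear right inverse $z\mapsto g_z$ on $\mathcal Z$. It satisfies $(Pg_z^2)^{1/2}\le C|z|$.

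Fix $z\in\mathcal Z$. Let $\mathcal E$ be the set of functions $\sum_{l\ge0}\alpha_lt^l$ on $[0,1]$ with $|\alpha_l|\le(C|z|)^l/\sqrt{l!}$. A diagonal argument and dominated convergence show that $\mathcal E$ is closed under pointwise limits of sequences.

For large $m$ and $t\in[0,1]$, the measure $Q_m=(1+tm^{-1/2}g_z)P$ is a probability law with $m^{1/2}(Q_m-P)f=tz$. Since $T_m$ does not depend on $Q$, for $|h|\le1$ we have

$$L_m(Q_m)h=\sum_{l=0}^mt^lm^{-l/2}\,E\Big[h(T_m)\sum_{I\subset\{1,\dots,m\},\,|I|=l}\ \prod_{i\in I}g_z(X_i)\Big].$$

The products are orthogonal, so the inner sum has second moment $\binom ml(Pg_z^2)^l$. By the Cauchy–Schwarz inequality, this polynomial in $t$ belongs to $\mathcal E$.

Letting $m\to\infty$ shows that $t\mapsto L(P,tz)h$ belongs to $\mathcal E$ for every continuous $h$ with $|h|\le1$. The functions $h$ with $|h|\le1$ that have this property form a class closed under pointwise sequential limits. The class therefore contains all Borel functions bounded by one, and in particular $\mathcal H$.

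Thus $L(P,tz)=L(P,0)+\sum_{l\ge1}a_l(z)t^l$ in $\mathbb B$, with $\|a_l(z)\|\le(C|z|)^l/\sqrt{l!}$. Take $z=\nu_n$ and use (4.1). ∎

*Proof of Example 4.1.* Let $V$ be the covariance of $X_1$ and let $G\sim N(0,V)$. The bootstrap statistic is $\phi(S_m^*+t_mz_n)$, where

$$S_m^*=m^{1/2}(\overline X_m^*-\overline X_n),\qquad z_n=n^{1/2}(\overline X_n-v(\widehat P_n))=O_P(1).$$

The empirical covariance satisfies $\widehat V-V=O_P(n^{-1/2})$. So the total variation distance between $N(0,\widehat V)$ and $N(0,V)$ is $O_P(n^{-1/2})$.

By (5.1), applied conditionally, $\widehat L_m$ is therefore within $O_P(1)m^{-1/2}$ of the law of $\phi(G+t_mz_n)$, uniformly in $m\le n$. Likewise $L_n$ is within $O(n^{-1/2})$ of the law of $\phi(G)$.

For $z\ne0$ put $\sigma=|V^{-1/2}z|$ and $Y=\langle V^{-1}z,G\rangle/\sigma$. With the Hermite polynomials $\mathit{He}_l$, for every Borel set $B$,

$$P(G+tz\in B)=E\big[I_B(G)e^{t\sigma Y-t^2\sigma^2/2}\big]=\sum_{l\ge0}\frac{(t\sigma)^l}{l!}E\big[I_B(G)\mathit{He}_l(Y)\big].$$

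Since $E\,\mathit{He}_l(Y)^2=l!$, the coefficient of $t^l$ is at most $\sigma^l/\sqrt{l!}$ in absolute value. This gives $(H_\infty)$. ∎

*Proof of Example 4.2.* Example 4.1 gives $(H_\infty)$. Its proof also gives, for some $K_n=O_P(1)$ and all $m\le n$,

$$\Delta_m\ge c\,t_m\min(|\nu_n|,1)-K_nm^{-1/2},\qquad\nu_n=n^{1/2}\overline X_n.$$

The bootstrap sum is integer valued with variance at most $m$. By Chebyshev's inequality it has an atom of mass at least $cm^{-1/2}$. The atoms of $L_n$ have mass at most $Cn^{-1/2}$. Hence also $\Delta_m\ge cm^{-1/2}-Cn^{-1/2}$.

As $|\nu_n|$ is bounded away from zero in probability, the two bounds give, uniformly in $m\le n$,

$$2n^{-1/4}\le t_m+m^{-1/2}\le O_P(1)\,(\Delta_m+n^{-1/2}).$$

So Corollary 2.2 applies. ∎

*Proof of Example 4.3.* Let $\Gamma(V,y)$ be the law of $|G+y|^2$ for $G\sim N(0,V)$. Let $V$ and $\widehat V$ be the true and empirical covariances, and put $D=\widehat V-V$ and $\nu_n=n^{1/2}\overline X_n$. The fourth moment gives $\|D\|_{\rm op}+|\operatorname{tr}D|=O_P(n^{-1/2})$.

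With probability tending to one, the first $d=\max(6,2s+1)$ eigenvalues of $V_\theta=V+\theta D$ exceed a fixed positive number for all $\theta\in[0,1]$. By (5.2),

$$\|L_n-\Gamma(V,a)\|=O(n^{-1/2}),\qquad\max_{m\le n}m^{1/2}\|\widehat L_m-\Gamma(\widehat V,a+t_m\nu_n)\|=O_P(1).$$

For $y=a+t\nu_n$ with $0\le t\le1$, the characteristic function of $\Gamma(V_\theta,y)$ is

$$\chi(\tau)=\det(I-2i\tau V_\theta)^{-1/2}\exp\big(i\tau\langle Jy,y\rangle\big),\qquad J=(I-2i\tau V_\theta)^{-1}.$$

Here $\|J\|_{\rm op}\le1$ and the exponential has modulus at most one. So $|\chi(\tau)|\le C(1+|\tau|)^{-d/2}$. Differentiating, and using $J=I+2i\tau V_\theta J$, we obtain

$$|\partial_\theta\chi|\le\big(|\tau||\operatorname{tr}D|+2\tau^2(\operatorname{tr}V_\theta+|y|^2)\|D\|_{\rm op}\big)|\chi|,$$

$$|\partial_t^l\chi|\le C(1+|\nu_n|)^{2l}(|\tau|+|\tau|^l)\,|\chi|,\qquad1\le l\le s.$$

As $d>\max(4,2s)$, these bounds are integrable against $d\tau/|\tau|$.

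By Fourier inversion, the first bound shows that replacing $\widehat V$ by $V$ costs $O_P(n^{-1/2})$, uniformly in $t$. The second shows that the distribution function of $\Gamma(V,a+t\nu_n)$ has derivatives in $t$ up to order $s$ that are $O_P(1)$, uniformly in $t$ and in its argument. Taylor's formula gives $(H_s)$. ∎

## REFERENCES

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113**, 385–402.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49**, 1–24.

Bertail, P. (1997). Second-order properties of an extrapolated bootstrap without replacement under weak assumptions. *Bernoulli* **3**, 149–179.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statistica Sinica* **7**, 1–31.

Bickel, P. J. and Sakov, A. (2002). Extrapolation and the bootstrap. *Sankhyā Ser. A* **64**, 640–652.

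Bickel, P. J. and Sakov, A. (2008). On the choice of $m$ in the $m$ out of $n$ bootstrap and confidence bounds for extrema. *Statistica Sinica* **18**, 967–985.

Bickel, P. J. and Yahav, J. A. (1988). Richardson extrapolation and the bootstrap. *J. Amer. Statist. Assoc.* **83**, 387–393.

Bretagnolle, J. (1983). Lois limites du bootstrap de certaines fonctionnelles. *Ann. Inst. H. Poincaré* **19**, 281–296.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* **89**, 1314–1328.

Dalitz, C. and Lögler, F. (2024). moonboot: An R package implementing m-out-of-n bootstrap methods. arXiv:2412.05032.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

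Götze, F. and Račkauskas, A. (2001). Adaptive choice of bootstrap sample sizes. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36**, 286–309.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

Shimodaira, H. (2004). Approximately unbiased tests of regions using multistep-multiscale bootstrap resampling. *Ann. Statist.* **32**, 2616–2641.

Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. *J. Statist. Plann. Inference* **138**, 1227–1241.

Zalesskii, B. A., Sazonov, V. V. and Ulyanov, V. V. (1991). A precise estimate of the rate of convergence in the central limit theorem in Hilbert space. *Math. USSR-Sb.* **68**, 453–482.
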